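\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,cite,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[top=3cm,bottom=3cm,right=3.2cm,left=3.2cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Xb}{\mathbb X}
\newcommand{\Gb}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Square-root estimators without eigenvalue conditions: \\ a Slope for every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fast prediction rates for the Lasso, the Slope and their square-root versions require a restricted eigenvalue condition or one of its relatives. We prove that such conditions are not inherent to penalization by a norm. For every $n\times p$ design matrix, there is a norm on the fitted values whose square-root estimator attains the rate $(s/n)\log(p/s)$, adaptively to the sparsity $s$, the noise level $\sigma$ and the confidence level $\delta$. When $p/s\to\infty$ and $s\log(p/s)+\log(1/\delta)=o(n)$, its prediction error is at most
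$\sigma\big(\sqrt{2s\log(p/s)}+\sqrt{2\log(1/\delta)}\big)/\sqrt n$,
up to a factor arbitrarily close to one, and both constants are optimal. This follows from a general theorem: any countable family of norms can be merged into one norm whose noise sensitivity is, at every point, nearly that of the best member of the family. The theorem also gives a convex counterpart of model selection over arbitrary subspaces, and norms that recover sparse low-rank matrices, or signals sparse in an arbitrary dictionary, from few Gaussian measurements. The norm is defined by a variational problem on convex bodies. We do not claim that it can be computed in polynomial time.
\end{abstract}

\medskip
\noindent{\bf MSC:} Primary 62J07; secondary 62C20, 52A20.

\section{Introduction}

Derumigny \cite{derumigny} showed that one convex program, the Square-Root Slope, predicts at the minimax rate $(s/n)\log(p/s)$ in linear regression with $n$ observations and $p$ covariates. It needs neither the sparsity $s$, nor the noise level $\sigma$, nor the confidence level. This result builds on the analysis of Bellec, Lecu\'e and Tsybakov \cite{blt} for known $\sigma$, on the sorted $l_1$ norm of Bogdan et al.\ \cite{bogdan}, and on the square-root estimators of \cite{belloni,sun,stucky}. Minsker, Ndaoud and Wang \cite{minsker} have extended it to heavy tails and outliers. These fast rates all rest on conditions of restricted eigenvalue type. The exact constant $2$ in front of the rate was obtained by Su and Cand\`es \cite{su} and Guo et al.\ \cite{guo}, for isotropic designs and known $\sigma$.

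\medskip

Prediction itself requires no condition on the design. The fast rate is attained for every design by model selection \cite{birge}, also with unknown variance \cite{bgh}, and by aggregation of least squares estimators \cite{leung,bellecagg}. None of these methods is a convex penalization of the regression vector, and for the usual convex penalties some condition is necessary. There are designs on which the Lasso has squared prediction error of order $n^{-1/2}$, however it is tuned \cite{dhl}, and the compatibility constant enters its lower bounds \cite{bellecbarrier}. Zhang, Wainwright and Jordan \cite{zwj17} proved the slow rate for all coordinate-separable convex penalties. Kelner, Koehler, Meka and Rohatgi \cite{kkmr} showed that preconditioning does not repair the $l_1$ norm. Two questions remain.
\begin{enumerate}[(i)]
\item Are eigenvalue conditions the price of penalizing by a norm, or only the price of the norms that have been tried?
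\item The Slope does with one norm what the Lasso does with one tuning parameter for each $s$. Is this special to coordinate sparsity, or can any family of norms be replaced by a single one?
\end{enumerate}

We prove that any countable family of norms can be replaced by a single one, and we deduce that eigenvalue conditions can always be avoided. Earlier work on the choice of a convex penalty analyses the atomic norm of a given structure \cite{crpw,richard}, or studies which penalty is optimal for a given model \cite{traonmilin}. We know of no earlier result guaranteeing that a good norm exists for an arbitrary union of subspaces.

Our results concern what a norm can achieve statistically. They do not provide a polynomial-time algorithm, and the conditional lower bounds of \cite{zwj14,buhai} suggest that none covers all designs. They show that any such obstacle lies in evaluating the penalty, and not in its convexity.

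\medskip

Section \ref{sec:framework} fixes the notation. Section \ref{sec:merge} states the main theorem, which answers (ii), and Section \ref{sec:oracle} turns it into oracle inequalities. Section \ref{sec:sparse} answers (i) and shows that the constants are optimal. Section \ref{sec:recovery} treats recovery from random measurements. All proofs are in Section \ref{sec:proofs}.

\section{The framework}
\label{sec:framework}

We write $|\cdot|_2$ for the Euclidean norm, $\|u\|_n:=|u|_2/\sqrt n$ for $u\in\Rb^n$, and $|\cdot|_F$ for the Frobenius norm. The Euclidean distance from a point $x$ to a set $A$ is $d(x,A)$. The standard Gaussian measure on $\Rb^n$ is $\gamma$, its density is $\phi$, and $\xi$ is a random vector with law $\gamma$. We observe
\begin{equation}
Y=f+\sigma\xi,
\label{eq:model}
\end{equation}
where $f\in\Rb^n$ and $\sigma>0$ are unknown. In sparse regression $f=\Xb\beta^*$, where $\Xb\in\Rb^{n\times p}$ is deterministic and $\beta^*$ lies in the set $B_0(s)$ of vectors with at most $s$ non-zero coordinates.

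\medskip

By a \emph{penalty} we mean a function $N(\theta)=\sup_{z\in K}\langle z,\theta\rangle$, where $K=-K$ is a non-empty closed convex subset of $\Rb^n$. We call $K$ the \emph{dual set} of $N$. The penalty is a norm when $K$ is compact with non-empty interior. The value $+\infty$ is allowed: for a subspace $E$, the dual set $E^\perp$ gives the penalty equal to $0$ on $E$ and to $+\infty$ elsewhere. The subdifferential of $N$ at $\theta$ is the face
$$\partial N(\theta)=\{z\in K:\langle z,\theta\rangle=N(\theta)\}.$$

Fix $\eta\in(0,1]$. A penalty $N$ defines two estimators,
\begin{align}
\tilde f&:=\arg\min_{\theta\in\Rb^n}\Big(\frac12|Y-\theta|_2^2+\sigma N(\theta)\Big),
\label{eq:prox}\\
\hat f&\in\arg\min_{\theta\in\Rb^n}\Big(\|Y-\theta\|_n+\frac{1+\eta}{n}N(\theta)\Big).
\label{eq:sqrt}
\end{align}
The square-root estimator $\hat f$ does not use $\sigma$. Our statements about it hold for every minimizer.

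\medskip

For a closed convex set $A$ and a penalty $N$, put
$$w(A):=\big(\EE\,d(\xi,A)^2\big)^{1/2},\qquad w_N(\theta):=w\big(\partial N(\theta)\big),$$
with $w(\emptyset)=+\infty$. We call $w_N(\theta)$ the \emph{noise sensitivity} of $N$ at $\theta$. It is a standard measure of the quality of a penalty. For a norm $N$, Oymak and Hassibi \cite{oymakhassibi} proved that
$w_N(f)^2=\sup_{\sigma>0}\EE|\tilde f-f|_2^2/\sigma^2$.
The same quantity bounds the number of Gaussian measurements needed to recover $f$ by minimizing $N$, see \cite{crpw,almt}.

\section{Adaptation by a single norm}
\label{sec:merge}

In this section, we are given a finite or countable family of penalties $N_m$, with dual sets $K_m$, and weights $\Delta_m\geq0$ such that
\begin{equation}
\sum_m e^{-\Delta_m}\leq1.
\label{eq:kraft}
\end{equation}
No relation between the penalties is assumed.

\begin{theorem}
\label{th:merge}
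There is a norm $N$ on $\Rb^n$ such that, for every $\theta\in\Rb^n$,
\begin{equation}
w_N(\theta)\leq\inf_m\Big(3\,w_{N_m}(\theta)+\sqrt{2\Delta_m}+2\Big).
\label{eq:merge}
\end{equation}
More precisely, let $\lambda_k:=e^{-k/2}$. One can take as dual set of $N$ any maximizer of
\begin{equation}
\Psi(K):=\gamma(K)-\sum_m\sum_{k\geq1}e^{-\Delta_m-k}\,
\gamma\Big(\lambda_kK+\sqrt2\,(1-\lambda_k)K_m\Big)
\label{eq:Psi}
\end{equation}
over the non-empty closed symmetric convex subsets $K$ of the ball $\{|z|_2\leq2\sqrt n\}$.
\end{theorem}

The bound does not involve the dimension, and it holds at every point, whatever its magnitude. Lepski's method, as used in \cite{blt,derumigny}, adapts by computing several estimators and comparing them. In Theorem \ref{th:merge}, the adaptation is built into the penalty before $Y$ is seen.

The obvious way of merging penalties is to intersect their dual sets. This is how the Lasso arises from $p$ slabs, one for each column of $\Xb$. It can fail because one constraint may cut away most of a face created by another. The functional (\ref{eq:Psi}) prevents this. If a face of $K$ were much smaller than the corresponding face of some $K_m$, removing a thin cap around it would increase $\Psi$.

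The use of an extremal set is in the spirit of Petridis' proof of Pl\"unnecke's inequality \cite{petridis} and of the variational approach to the Gaussian Minkowski problem \cite{hxz}. To exploit extremality, we prove an inequality of Brunn--Minkowski type (Lemma \ref{lem:BM}) by the transport method of Talagrand \cite{talagrand} and Cordero-Erausquin \cite{cordero}.

\medskip

The coefficient of $\sqrt{\Delta_m}$ in (\ref{eq:merge}) is optimal, by Theorem \ref{th:lower} below. The factor $3$ cannot be replaced by a number smaller than $\sqrt2$. Indeed, take $K_1=\Rb^n$, $K_2=\{0\}$ and $\Delta_1=\Delta_2=\log 2$, so that $w_{N_1}(0)=0$ and $w_{N_2}\equiv\sqrt n$. Let $N$ be a norm whose dual set satisfies $w(K)=O(1)$, and let $\theta$ be a point of $K$ of maximal length. Then $|\theta|_2\geq\sqrt n-O(1)$ and $\partial N(\theta)=\{\theta\}$, so $w_N(\theta)^2\geq(2-o(1))n$. This is an instance of the large signal bias of \cite{bellecbarrier}.

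\section{Oracle inequalities for square-root estimators}
\label{sec:oracle}

The next result shows that the noise sensitivity alone controls both estimators. In particular, the penalty need not be decomposable. The assertions on $\tilde f$ are standard, see for instance \cite{oymakhassibi} for the case $\theta=f$.

\begin{theorem}
\label{th:oracle}
Let $N$ be a penalty, let $\theta\in\Rb^n$ satisfy $w_N(\theta)\leq\bar w<\infty$, and let $\delta\in(0,1)$. Put
$$v:=\bar w+\sqrt{2\log(3/\delta)},\qquad
\rho:=\Big(\frac{\|\theta-f\|_n^2}{\sigma^2}+\frac{v^2}{n}\Big)^{1/2}.$$
Then $\EE\|\tilde f-f\|_n^2\leq\|\theta-f\|_n^2+\sigma^2\bar w^2/n$. Moreover, the following hold on an event of probability at least $1-\delta$.
\begin{enumerate}[(a)]
\item $\|\tilde f-f\|_n^2\leq\|\theta-f\|_n^2+\sigma^2v^2/n$.
\item If $\rho\leq\eta/10$, then $\|\hat f-f\|_n^2\leq\|\theta-f\|_n^2+(1+2\eta)^2\sigma^2v^2/n$.
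\item If $\bar w\leq\sqrt n/4$, then $\|\hat f-f\|_n\leq51\,\sigma\rho/\eta$.
\end{enumerate}
\end{theorem}

The penalty with dual set $E^\perp$ has subdifferential $E^\perp$ at each point of $E$, and $w(E^\perp)=\sqrt{\dim E}$. Theorem \ref{th:merge} therefore has the following consequence.

\begin{cor}
\label{cor:models}
Let $(E_m)$ be any finite or countable family of subspaces of $\Rb^n$, with weights satisfying (\ref{eq:kraft}). There is a norm $N$ for which Theorem \ref{th:oracle} applies to every $m$ and every $\theta\in E_m$, with
$$\bar w=\sqrt{2\Delta_m}+3\sqrt{\dim E_m}+2.$$
In particular, for all $f$ and $\sigma$,
$$\EE|\tilde f-f|_2^2\leq\inf_m\Big(d(f,E_m)^2+\sigma^2\big(\sqrt{2\Delta_m}+3\sqrt{\dim E_m}+2\big)^2\Big).$$
\end{cor}

Thus the oracle inequality of Birg\'e and Massart \cite{birge} holds, with leading constant one, for least squares penalized by a norm. Unlike a model selection rule, $\tilde f$ is a $1$-Lipschitz function of $Y$, since it is a proximal map. When $\Delta_m$ dominates $1+\dim E_m$, the remainder is equivalent to $2\sigma^2\Delta_m$. The bound of Leung and Barron \cite{leung} for exponential weights has $4\sigma^2\Delta_m$, with a smaller coefficient than ours on the dimension.

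\section{Optimal rates for an arbitrary design}
\label{sec:sparse}

We now return to sparse regression. For $s\in\{1,\dots,p\}$ and $\delta\in(0,1)$, let
$$w_s:=\sqrt{2s\log(2ep/s)}+5\sqrt s,\qquad v_{s,\delta}:=w_s+\sqrt{2\log(3/\delta)}.$$

\begin{theorem}
\label{th:sparse}
For every matrix $\Xb\in\Rb^{n\times p}$, there is a norm $N_{\Xb}$ on $\Rb^n$, depending only on $\Xb$, such that
\begin{equation}
w_{N_{\Xb}}(\Xb\beta)\leq w_s\quad\text{for all $s$ and all }\beta\in B_0(s).
\label{eq:ws}
\end{equation}
Let
\begin{equation}
\hat\beta\in\arg\min_{\beta\in\Rb^p}\Big(\|Y-\Xb\beta\|_n+\frac{1+\eta}{n}N_{\Xb}(\Xb\beta)\Big).
\label{eq:betahat}
\end{equation}
For all $s$, $\beta^*\in B_0(s)$, $\sigma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
\|\Xb(\hat\beta-\beta^*)\|_n&\leq(1+2\eta)\,\frac{\sigma v_{s,\delta}}{\sqrt n}
&&\text{if }v_{s,\delta}\leq\eta\sqrt n/10,
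\label{eq:sharp}\\
\|\Xb(\hat\beta-\beta^*)\|_n&\leq\frac{51}{\eta}\,\frac{\sigma v_{s,\delta}}{\sqrt n}
&&\text{if }w_s\leq\sqrt n/4.
\label{eq:alllevels}
\end{align}
\end{theorem}

The corresponding bound for the Square-Root Slope in \cite{derumigny} assumes a weighted restricted eigenvalue condition with some constant $\kappa>0$. It requires $s\log(2ep/s)\leq c\kappa^2n$ and $\delta\geq e^{-cn}$, and its main term is proportional to $1/\kappa$. Theorem \ref{th:sparse} involves no property of $\Xb$, not even a normalization of the columns. Inequality (\ref{eq:alllevels}) holds for all $\delta$, so it can be integrated to bound every moment of the error.

A condition of the form $s\log(p/s)\lesssim n$ is needed. Without it, no estimator adapts to both $s$ and $\sigma$ for all designs, see \cite{verzelen} and \cite[Proposition 2.2]{ghv}. We give no bound on $\hat\beta-\beta^*$, because $\beta^*$ need not be identifiable.

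\medskip

As $p/s\to\infty$, uniformly in $\delta$,
$$v_{s,\delta}=(1+o(1))\Big(\sqrt{2s\log(p/s)}+\sqrt{2\log(1/\delta)}\Big).$$
The next theorem shows that no smaller bound can hold for all designs, even if $s$, $\sigma$ and $\delta$ are known. The first term alone is classical, see \cite{su} and the references there.

\begin{theorem}
\label{th:lower}
For every $\eta\in(0,1)$, there is a constant $C$ with the following property. Assume that $\Xb^T\Xb=nI_p$, $p\geq Cs$, $\sigma>0$ and $\delta\in(0,1/2]$. Then, for every estimator $\check\beta$, there is $\beta^*\in B_0(s)$ such that, with probability at least $\delta$,
$$\|\Xb(\check\beta-\beta^*)\|_n\geq(1-\eta)\frac{\sigma}{\sqrt n}\Big(\sqrt{2s\log(p/s)}+\sqrt{2\log(1/\delta)}\Big).$$
\end{theorem}

\section{Exact recovery from Gaussian measurements}
\label{sec:recovery}

Let $\Gb$ be a $q\times n$ matrix with independent standard normal entries. We say that a norm $N$ \emph{recovers} $\theta$ if $\theta$ is the only minimizer of $N$ on $\{\theta':\Gb\theta'=\Gb\theta\}$.

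\begin{cor}
\label{cor:recovery}
In each of the following cases, there is a norm, not depending on $\Gb$, $s$, $r$ or $\delta$, that recovers any given $\theta$ of the stated form with probability at least $1-\delta$, provided that
$q\geq1+\big(\bar w+\sqrt{2\log(1/\delta)}\big)^2$.
\begin{enumerate}[(a)]
\item A dictionary $D\in\Rb^{n\times p}$ is given, $\theta=D\beta$ with $\beta\in B_0(s)$, and $\bar w=w_s$.
\item We have $n=p^2$, $\theta$ is a $p\times p$ matrix of rank $r\geq1$ with at most $s$ non-zero rows and $s$ non-zero columns, and $\bar w=2\sqrt{s\log(2ep/s)}+10\sqrt{sr}$.
\end{enumerate}
\end{cor}

In case (a), about $2s\log(p/s)$ measurements suffice when $p/s$ is large, however coherent the dictionary is. The choice $D=\Sigma^{1/2}$ covers noiseless regression with Gaussian covariates of any known invertible covariance $\Sigma$. For some $\Sigma$, every preconditioned $l_1$ norm needs a power of $p$ observations at logarithmic sparsity \cite{kkmr}.

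In case (b), the number of measurements is of order $sr+s\log(ep/s)$, that is, the number of parameters plus the cost of locating them. Oymak et al.\ \cite{ojfeh} proved that combinations of the $l_1$ and nuclear norms need of the order of $\min(s^2,rp)$ measurements, and concluded that a new convex relaxation would be needed. The norm of \cite{richard} depends on $s$ and attains the smaller order for rank-one matrices whose non-zero entries have comparable sizes. Corollary \ref{cor:recovery} shows that one norm attains it for all ranks, sparsities and entries.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminary lemmas}

We use two standard facts about a $1$-Lipschitz function $F$ of $\xi$: its variance is at most $1$, and $\PP(F\geq\EE F+x)\leq e^{-x^2/2}$ for $x\geq0$. In particular $\sqrt{n-1}\leq\EE|\xi|_2\leq\sqrt n$.

\medskip

For a positive definite $n\times n$ matrix $P$, let $H(P):=\tr P-n-\log\det P$, which is non-negative.

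\begin{lemma}
\label{lem:matrix}
If $P$ is positive definite, $Q$ is positive semi-definite and $\lambda\in(0,1)$, then
$$H\big(\lambda P+(1-\lambda)Q\big)\leq H(P)+\log(1/\lambda)\,|I-Q|_F^2.$$
\end{lemma}

\pf Let $P_t:=e^{-t}P+(1-e^{-t})Q$, whose derivative in $t$ is $Q-P_t$. Then
\begin{align*}
\frac{d}{dt}H(P_t)&=\tr\big(I+Q-P_t-P_t^{-1}Q\big)\\
&=|I-Q^{1/2}|_F^2-\big|P_t^{1/2}-P_t^{-1/2}Q^{1/2}\big|_F^2\;\leq\;|I-Q|_F^2,
\end{align*}
because $|1-\sqrt x|\leq|1-x|$ for $x\geq0$. Integrate from $0$ to $\log(1/\lambda)$.
\epf

Call a map $S:\Rb^n\to\Rb^n$ \emph{admissible} if it is Lipschitz, it is the gradient of a convex function, and its Jacobian matrix $\nabla S$ is positive definite almost everywhere. For such a map, define
$$J(S):=\frac12\EE|S(\xi)-\xi|_2^2+\EE H\big(\nabla S(\xi)\big).$$
The next lemma is the usual transport computation, as in \cite{talagrand,cordero}.

\begin{lemma}
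\label{lem:transport}
\begin{enumerate}[(a)]
\item If $S$ is admissible and takes its values in a closed set $C$, then $J(S)\geq-\log\gamma(C)$.
\item If $A$ is compact and convex with non-empty interior, there is an admissible map $T$ with values in $A$ such that $J(T)=-\log\gamma(A)$. In particular, $w(A)^2\leq-2\log\gamma(A)$.
\end{enumerate}
\end{lemma}

\pf Gaussian integration by parts gives $\EE\langle\xi,S(\xi)\rangle=\EE\tr\nabla S(\xi)$. Hence
\begin{equation}
J(S)=-\EE\log\frac{\phi(S(\xi))\det\nabla S(\xi)}{\phi(\xi)}.
\label{eq:J}
\end{equation}

(a) Let $\Omega$ be the set of points where $\nabla S$ exists and is positive definite. The map $S$ is injective on $\Omega$. Indeed, if $S(x)=S(y)$ with $x\in\Omega$, the non-decreasing function $t\mapsto\langle S(x+t(y-x)),y-x\rangle$ is constant on $[0,1]$. Its derivative at $0$ vanishes, which forces $y=x$. By (\ref{eq:J}), Jensen's inequality and the area formula,
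$$J(S)\geq-\log\int_\Omega\phi(S(x))\det\nabla S(x)\,dx=-\log\gamma(S(\Omega))\geq-\log\gamma(C).$$

(b) By Brenier's theorem \cite{brenier}, some gradient $T$ of a convex function pushes $\gamma$ forward to the conditional measure $\gamma(\cdot\,|A)$. Caffarelli's contraction theorem \cite{caffarelli} states that the Brenier map from $\gamma$ to a probability measure with a log-concave density with respect to $\gamma$ has a $1$-Lipschitz version. We take this version, which maps $\Rb^n$ into $A$ by continuity. It satisfies the Monge--Amp\`ere equation
$\gamma(A)\phi(x)=\phi(T(x))\det\nabla T(x)$
almost everywhere \cite{mccann}. So $T$ is admissible, and (\ref{eq:J}) gives $J(T)=-\log\gamma(A)$. The last assertion follows from $d(\xi,A)\leq|T(\xi)-\xi|_2$ and $H\geq0$.
\epf

A face of a convex set usually has Gaussian measure zero, so Lemma \ref{lem:transport}(b) does not apply to it. A smoothed projection replaces the Brenier map.

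\begin{lemma}
\label{lem:smooth}
Let $B$ be a non-empty closed convex set. There is a $1$-Lipschitz map $U$, which is the gradient of a convex function and takes its values in $\sqrt2B$, such that
$$\EE|U(\xi)-\xi|_2^2\leq2w(B)^2\qquad\text{and}\qquad\EE|I-\nabla U(\xi)|_F^2\leq w(B)^2.$$
\end{lemma}

\pf The Euclidean projection $\Pi$ onto $B$ is $1$-Lipschitz, and it is the gradient of the convex function $x\mapsto\sup_{z\in B}(\langle x,z\rangle-|z|_2^2/2)$. Therefore
$$U(x):=\sqrt2\;\EE\,\Pi\Big(\frac{x+\xi}{\sqrt2}\Big)$$
is the $1$-Lipschitz gradient of a convex function. Its values are in $\sqrt2B$ because $B$ is closed and convex.

Write the Hermite expansion $x-\Pi(x)=\sum_{j\geq0}h_j(x)$, where $h_j$ is the component of degree $j$. With $c_j:=\EE|h_j(\xi)|_2^2$, we have $\sum_jc_j=w(B)^2$. Mehler's formula gives $x-U(x)=\sum_j2^{(1-j)/2}h_j(x)$. Consequently
$$\EE|U(\xi)-\xi|_2^2=\sum_{j\geq0}2^{1-j}c_j,\qquad
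\EE|I-\nabla U(\xi)|_F^2=\sum_{j\geq0}j\,2^{1-j}c_j.$$
We conclude by noting that $2^{1-j}\leq2$ and $j2^{1-j}\leq1$ for all integers $j\geq0$.
\epf

The following inequality is the key step. It says that if $w(A)$ is much larger than $w(B)$, then combining $A$ with $B$ increases the Gaussian measure by a large factor. This holds even if $\gamma(B)=0$, and however small $\gamma(A)$ is.

\begin{lemma}
\label{lem:BM}
Let $A$ be compact and convex with non-empty interior, let $B$ be non-empty, closed and convex, and let $\lambda\in(0,1)$ and $L\geq0$. If
$$\gamma\big(\lambda A+\sqrt2(1-\lambda)B\big)\leq e^L\gamma(A),$$
then
$$w(A)\leq\sqrt2\,w(B)+\Big(\frac{2L+2\log(1/\lambda)\,w(B)^2}{1-\lambda^2}\Big)^{1/2}.$$
\end{lemma}

\pf Take $T$ from Lemma \ref{lem:transport}(b) and $U$ from Lemma \ref{lem:smooth}. The map $S:=\lambda T+(1-\lambda)U$ is admissible, and its values lie in the closed set $\lambda A+\sqrt2(1-\lambda)B$. Lemma \ref{lem:transport}(a) and the assumption give
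\begin{equation}
J(T)\leq J(S)+L.
\label{eq:JTS}
\end{equation}
Put $W:=(\EE|T(\xi)-\xi|_2^2)^{1/2}$ and $a:=\sqrt2\,w(B)$. By the triangle inequality in $L^2$ and Lemmas \ref{lem:matrix} and \ref{lem:smooth},
$$J(S)\leq\frac12\big(\lambda W+(1-\lambda)a\big)^2+\EE H(\nabla T(\xi))+\log(1/\lambda)\,w(B)^2.$$
The term $\EE H(\nabla T(\xi))$ is finite because $J(T)$ is, so it cancels in (\ref{eq:JTS}). We obtain
$$W^2-\big(\lambda W+(1-\lambda)a\big)^2\leq2L+2\log(1/\lambda)\,w(B)^2.$$
If $y:=W-a$ is positive, the left-hand side equals $(a+y)^2-(a+\lambda y)^2$, which is at least $(1-\lambda^2)y^2$. So $W$ satisfies the announced bound in all cases. Finally, $w(A)\leq W$.
\epf

The last lemma is deterministic.

\begin{lemma}
\label{lem:basic}
Let $N$ be a penalty and let $F:=\partial N(\theta)$ be non-empty. Suppose that $Y=\check f+tg$, with $t>0$ and $g\in\partial N(\check f)$. Then
$$|\check f-f|_2^2\leq|\theta-f|_2^2+t^2\,d(\sigma\xi/t,F)^2.$$
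\end{lemma}

\pf Let $z$ be the point of $F$ nearest to $\sigma\xi/t$. Monotonicity of the subdifferential gives
$0\leq t\langle g-z,\check f-\theta\rangle=\langle f-\check f+\sigma\xi-tz,\check f-\theta\rangle$.
Hence
$$|\check f-f|_2^2+|\check f-\theta|_2^2-|\theta-f|_2^2=2\langle\check f-f,\check f-\theta\rangle
\leq2\langle\sigma\xi-tz,\check f-\theta\rangle\leq|\sigma\xi-tz|_2^2+|\check f-\theta|_2^2.$$
\epf

\subsection{Proof of Theorem \ref{th:merge}}

\noindent{\it First step: existence of a maximizer.}
By Blaschke's selection theorem, the class of sets over which we maximize is compact for the Hausdorff distance.

Suppose that closed convex sets $C_j$, possibly unbounded, converge to a closed convex set $C$ in Hausdorff distance. A point outside $C$ is eventually outside $C_j$. An interior point of $C$ is eventually in $C_j$, by the separation theorem. The boundary of $C$ has measure zero, so $\gamma(C_j)\to\gamma(C)$. It follows that each term of (\ref{eq:Psi}) is continuous in $K$. The coefficients of the series sum to at most $1/(e-1)$. Hence $\Psi$ is continuous and has a maximizer $K$.

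By Markov's inequality, the ball of radius $2\sqrt n$ has measure at least $3/4$. Therefore
$$\gamma(K)\geq\Psi(K)\geq\frac34-\frac1{e-1}>e^{-2}.$$
So $K$ has non-empty interior, and it is the dual set of a norm $N$. Lemma \ref{lem:transport}(b) gives $w_N(0)=w(K)\leq2$, which proves (\ref{eq:merge}) at $\theta=0$.

\bigskip

\noindent{\it Second step: removing two caps.}
Fix $\theta\neq0$, an integer $k\geq1$, and an index $m$ such that $B:=\partial N_m(\theta)$ is non-empty. Write $\lambda:=\lambda_k$ and $c:=\sqrt2(1-\lambda)$. For $0<\tau<N(\theta)$, define
$$A_\tau:=\{z\in K:\langle z,\theta\rangle\geq\tau\},\qquad
K_\tau:=\{z\in K:|\langle z,\theta\rangle|\leq\tau\}.$$
The cap $A_\tau$ is compact and convex with non-empty interior, and $\gamma(K)-\gamma(K_\tau)=2\gamma(A_\tau)$.

Let $\ell:=\lambda\tau+cN_m(\theta)$, which is positive and finite. The set $\lambda K_\tau+cK_m$ lies in the slab $\{|\langle z,\theta\rangle|\leq\ell\}$. The set $\lambda A_\tau+cB$ lies in the half-space $\{\langle z,\theta\rangle\geq\ell\}$, and its opposite lies in $\{\langle z,\theta\rangle\leq-\ell\}$. These three sets are contained in $\lambda K+cK_m$ and are disjoint up to null sets. Thus
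$$\gamma(\lambda K+cK_m)-\gamma(\lambda K_\tau+cK_m)\geq2\gamma(\lambda A_\tau+cB).$$
No other term of the series in (\ref{eq:Psi}) increases when $K$ is replaced by $K_\tau$. Since $K$ is a maximizer,
$$0\leq\Psi(K)-\Psi(K_\tau)\leq2\gamma(A_\tau)-2e^{-\Delta_m-k}\,\gamma(\lambda A_\tau+cB).$$

\medskip

\noindent{\it Third step: conclusion.}
The last inequality allows us to apply Lemma \ref{lem:BM} with $L=\Delta_m+k$. Put $b:=(2+w(B)^2)^{1/2}$. Since $2\log(1/\lambda)=k$ and $1/(1-e^{-k})\leq1+1/k$, we get
$$w(A_\tau)\leq\sqrt2\,w(B)+\big((2\Delta_m+kb^2)(1+1/k)\big)^{1/2}.$$
This holds for every $k\geq1$. For $k=\lfloor\sqrt{2\Delta_m}/b\rfloor+1$,
$$(2\Delta_m+kb^2)(1+1/k)\leq2\Delta_m+2b\sqrt{2\Delta_m}+2b^2\leq\big(\sqrt{2\Delta_m}+\sqrt2\,b\big)^2.$$
As $\sqrt2\,b\leq2+\sqrt2\,w(B)$, it follows that
$$w(A_\tau)\leq2\sqrt2\,w(B)+\sqrt{2\Delta_m}+2.$$
The right-hand side does not depend on $\tau$. As $\tau$ increases to $N(\theta)$, the compact sets $A_\tau$ decrease to $\partial N(\theta)$, so $d(\xi,A_\tau)$ increases to $d(\xi,\partial N(\theta))$. By monotone convergence, the same bound holds for $w_N(\theta)$. This proves (\ref{eq:merge}), since $w(B)=w_{N_m}(\theta)$ and $2\sqrt2\leq3$.
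\epf

\subsection{Proof of Theorem \ref{th:oracle}}

Let $F:=\partial N(\theta)$. The optimality condition for (\ref{eq:prox}) is $Y=\tilde f+\sigma g_0$ with $g_0\in\partial N(\tilde f)$. Lemma \ref{lem:basic} with $t=\sigma$ gives the bound in expectation.

Let $x:=\sqrt{2\log(3/\delta)}$, so that $1<x\leq v\leq\rho\sqrt n$. By Gaussian concentration, with probability at least $1-\delta$,
\begin{equation}
d(\xi,F)\leq v\qquad\text{and}\qquad\big||\xi|_2-\sqrt n\big|\leq1+x\leq2\rho\sqrt n.
\label{eq:event}
\end{equation}
We work on this event. Lemma \ref{lem:basic} gives (a), that is, $|\tilde f-f|_2\leq\sigma\rho\sqrt n$. The function $d(\cdot,F)$ is convex, so Jensen's inequality gives $d(0,F)\leq\bar w$. By convexity again,
\begin{equation}
d(\alpha\xi,F)\leq v\quad\text{for all }\alpha\in[0,1].
\label{eq:segment}
\end{equation}

Put $R:=\sqrt n/(1+\eta)$. The estimator $\hat f$ minimizes $R|Y-\cdot|_2+N$. Hence there is $g\in\partial N(\hat f)$ such that
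$$|g|_2\leq R\qquad\text{and}\qquad Y=\hat f+tg,\quad\text{where }t:=|Y-\hat f|_2/R.$$
This includes the case $\hat f=Y$, in which $t=0$.

\bigskip

\noindent{\it First case:} $\rho\leq\eta/10$.
We show first that $t>\sigma$. By (a) and (\ref{eq:event}),
$$|g_0|_2\geq|\xi|_2-|\tilde f-f|_2/\sigma\geq(1-3\rho)\sqrt n>R\geq|g|_2.$$
Monotonicity of the subdifferential and the Cauchy--Schwarz inequality give
$$0\leq\langle g-g_0,\hat f-\tilde f\rangle=\langle g-g_0,\sigma g_0-tg\rangle
\leq\big(|g_0|_2-|g|_2\big)\big(t|g|_2-\sigma|g_0|_2\big).$$
So $t|g|_2\geq\sigma|g_0|_2$, and $t>\sigma$. Now Lemma \ref{lem:basic} and (\ref{eq:segment}) yield
\begin{equation}
|\hat f-f|_2^2\leq|\theta-f|_2^2+t^2v^2\leq nt^2\rho^2.
\label{eq:witht}
\end{equation}
It remains to bound $t$ from above. We have
$tR\leq\sigma|\xi|_2+|\hat f-f|_2\leq\sigma(1+2\rho)\sqrt n+t\rho\sqrt n$, and therefore
$$\frac t\sigma\leq\frac{(1+\eta)(1+2\rho)}{1-(1+\eta)\rho}\leq1+2\eta.$$
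The last inequality is equivalent to $(1+\eta)(3+2\eta)\rho\leq\eta$, which holds since $\eta\leq1$ and $\rho\leq\eta/10$. Inserting this bound in (\ref{eq:witht}) proves (b). It also gives $\|\hat f-f\|_n\leq3\sigma\rho$, which proves (c) in this case.

\bigskip

\noindent{\it Second case:} $\rho>\eta/10$.
Only (c) has to be proved, so we assume that $\bar w\leq\sqrt n/4$. Then $F$ contains a point $z$ with $|z|_2\leq\bar w\leq R/2$. By the definition of $\hat f$,
$$R|Y-\hat f|_2-R|Y-\theta|_2\leq N(\theta)-N(\hat f)\leq\langle z,\theta-\hat f\rangle
\leq\frac R2\big(|Y-\hat f|_2+|Y-\theta|_2\big).$$
Hence $|Y-\hat f|_2\leq3|Y-\theta|_2$. Using (\ref{eq:event}), we conclude that
$$\|\hat f-f\|_n\leq3\|\theta-f\|_n+4\sigma\|\xi\|_n\leq\sigma(4+11\rho)\leq51\,\sigma\rho/\eta.$$
\epf

\subsection{Proof of Theorem \ref{th:sparse}}

For each non-empty subset $m$ of $\{1,\dots,p\}$, let $E_m$ be the span of the columns of $\Xb$ indexed by $m$, and let
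$$\Delta_m:=\log\binom p{|m|}+|m|\log2\leq|m|\log(2ep/|m|).$$
These weights satisfy (\ref{eq:kraft}). Let $N_{\Xb}$ be the norm given by Theorem \ref{th:merge} for the dual sets $E_m^\perp$, and let $K$ be its dual set. If $\beta\in B_0(s)$, then $\Xb\beta\in E_m$ for some $m$ of cardinality $s$. Since $3\sqrt s+2\leq5\sqrt s$, this proves (\ref{eq:ws}).

Let $V$ be the range of $\Xb$. The penalty $N'$ with dual set $K+V^\perp$ equals $N_{\Xb}$ on $V$ and $+\infty$ elsewhere. So $\Xb\hat\beta$ is a square-root estimator (\ref{eq:sqrt}) for $N'$. At each point of $V$, the subdifferential of $N'$ contains that of $N_{\Xb}$, and thus $w_{N'}(\Xb\beta^*)\leq w_s$. Parts (b) and (c) of Theorem \ref{th:oracle}, with $\theta=f=\Xb\beta^*$ and $\bar w=w_s$, give (\ref{eq:sharp}) and (\ref{eq:alllevels}).
\epf

\subsection{Proof of Theorem \ref{th:lower}}

Put $\mu:=\sqrt n\beta^*/\sigma$ and $\check\mu:=\sqrt n\check\beta/\sigma$. The prediction error equals $\sigma|\check\mu-\mu|_2/\sqrt n$. The data amount to a vector with law $\mathcal N(\mu,I_p)$, together with an independent vector whose law does not depend on $\mu$. Let $u$ be the unit vector in the direction of $\check\mu$, or a fixed unit vector if $\check\mu=0$.

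Choose $s$ disjoint blocks of $k:=\lfloor p/s\rfloor$ coordinates. Draw one coordinate uniformly in each block, independently, and let $\omega\in\{0,1\}^p$ be the indicator of the chosen coordinates. Suppose first that $\mu=a_0\omega$, where $a_0:=(1-\eta/2)\sqrt{2\log(p/s)}$, and let $\bar\omega:=\EE(\omega\,|\,Y)$.

In each block, the coordinates of $\bar\omega$ sum to one, and the largest of them corresponds to the largest observation. The expectation of this largest coordinate is therefore
$$\epsilon:=\PP\Big(a_0+\zeta_1>\max_{2\leq j\leq k}\zeta_j\Big),$$
where the $\zeta_j$ are independent standard normal variables. Hence $\EE|\bar\omega|_2^2\leq s\epsilon$. Moreover $\epsilon\to0$ as $p/s\to\infty$, because $\max_{2\le j\leq k}\zeta_j/\sqrt{2\log k}\to1$ in probability. Conditioning on $Y$, we get
$$\EE|\langle u,\omega\rangle|\leq\EE\sum_j|u_j|\bar\omega_j\leq\sqrt{s\epsilon}.$$
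By Markov's inequality, there is a fixed value of $\omega$ for which the event $\mathcal E:=\{|\langle u,\omega\rangle|\leq2\sqrt{s\epsilon}\}$ has probability at least $1/2$ when $\mu=a_0\omega$.

Let $z_\delta\geq0$ be the standard normal quantile of order $1-\delta$, and now take $\mu=a\omega$ with $a:=a_0+z_\delta/\sqrt s$. The mean has moved by a vector of length $z_\delta$. By the Neyman--Pearson lemma, $\mathcal E$ has probability at least $\delta$ under the new mean. On $\mathcal E$,
$$|\check\mu-a\omega|_2\geq a\big(s-\langle u,\omega\rangle^2\big)^{1/2}\geq\sqrt{1-4\epsilon}\,\big(a_0\sqrt s+z_\delta\big).$$
The difference $\sqrt{2\log(1/\delta)}-z_\delta$ is bounded on $(0,1/2]$. So the right-hand side is at least $(1-\eta)\big(\sqrt{2s\log(p/s)}+\sqrt{2\log(1/\delta)}\big)$ once $p/s$ exceeds a constant depending only on $\eta$.
\epf

\subsection{Proof of Corollary \ref{cor:recovery}}

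We first recall the argument of \cite{crpw}, which shows that any norm with $w_N(\theta)\leq\bar w$ has the stated property. Let $\mathcal C$ be the closed set of unit vectors $u$ such that $\langle z,u\rangle\leq0$ for all $z\in\partial N(\theta)$. If $N$ does not recover $\theta$, then $\Gb u=0$ for some $u\in\mathcal C$. We may therefore assume that $\mathcal C$ is non-empty. For $u\in\mathcal C$, we have $\langle\xi,u\rangle\leq d(\xi,\partial N(\theta))$. Gordon's inequality \cite{gordon}, with $\zeta\sim\mathcal N(0,I_q)$, gives
$$\EE\min_{u\in\mathcal C}|\Gb u|_2\geq\EE|\zeta|_2-\EE\max_{u\in\mathcal C}\langle\xi,u\rangle
\geq\sqrt{q-1}-\bar w\geq\sqrt{2\log(1/\delta)}.$$
The minimum is a $1$-Lipschitz function of $\Gb$, so it vanishes with probability at most $\delta$. Case (a) now follows from (\ref{eq:ws}) with $\Xb=D$.

\medskip

For case (b), consider all pairs $m=(I,J)$ of subsets of $\{1,\dots,p\}$ with a common cardinality $s\geq1$. Let $N_m$ equal $2\sqrt s$ times the nuclear norm on matrices supported in $I\times J$, and $+\infty$ elsewhere. The weights $\Delta_m:=2s\log(2ep/s)$ satisfy (\ref{eq:kraft}).

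Let $\theta$ have rank $r$ and be supported in $I\times J$. Let $U_1\Lambda U_2^T$ be the reduced singular value decomposition of this block. The set $\partial N_m(\theta)$ contains every matrix whose $I\times J$ block is $2\sqrt s\,U_1U_2^T+Z$, where $U_1^TZ=0$, $ZU_2=0$ and $\|Z\|_{op}\leq2\sqrt s$. The two linear constraints on $Z$ define a subspace of codimension at most $2sr$. On this subspace, $\xi$ reduces to a standard Gaussian square matrix $\Gamma$ of order $s-r$. Truncating the singular values of $\Gamma$ at $2\sqrt s$, we get
$$w_{N_m}(\theta)^2\leq2sr+4sr+s\,\EE\big(\|\Gamma\|_{op}-2\sqrt s\big)_+^2\leq7sr,$$
because $\|\Gamma\|_{op}$ has mean at most $2\sqrt s$ and variance at most $1$. The norm of Theorem \ref{th:merge} thus satisfies
$w_N(\theta)\leq3\sqrt{7sr}+2\sqrt{s\log(2ep/s)}+2\leq\bar w$.
\epf

\begin{thebibliography}{99}
\small

\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.

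\bibitem{bgh} Y.~Baraud, C.~Giraud and S.~Huet. Gaussian model selection with an unknown variance. \emph{Ann. Statist.}, 37, 2009.

\bibitem{bellecbarrier} P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

\bibitem{bellecagg} P.~C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}, 46, 2018.

\bibitem{blt} P.~C. Bellec, G.~Lecu\'e and A.~B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, 46, 2018.

\bibitem{belloni} A.~Belloni, V.~Chernozhukov and L.~Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.

\bibitem{birge} L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3, 2001.

\bibitem{bogdan} M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su and E.~J. Cand\`es. SLOPE---adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 9, 2015.

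\bibitem{brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.

\bibitem{buhai} R.-D. Buhai, J.~Ding and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. In \emph{COLT}, 2024.

\bibitem{caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.

\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem{cordero} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161, 2002.

\bibitem{dhl} A.~S. Dalalyan, M.~Hebiri and J.~Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 23, 2017.

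\bibitem{derumigny} A.~Derumigny. Improved bounds for Square-Root Lasso and Square-Root Slope. \emph{Electron. J. Stat.}, 12, 2018.

\bibitem{ghv} C.~Giraud, S.~Huet and N.~Verzelen. High-dimensional regression with unknown variance. \emph{Statist. Sci.}, 27, 2012.

\bibitem{gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\Rb^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

\bibitem{guo} Y.~Guo, S.~Ghosh, H.~Weng and A.~Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344, 2024.

\bibitem{hxz} Y.~Huang, D.~Xi and Y.~Zhao. The Minkowski problem in Gaussian probability space. \emph{Adv. Math.}, 385, 2021.

\bibitem{kkmr} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. On the power of preconditioning in sparse linear regression. In \emph{FOCS}, 2021.

\bibitem{leung} G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

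\bibitem{mccann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.

\bibitem{minsker} S.~Minsker, M.~Ndaoud and L.~Wang. Robust and tuning-free sparse linear regression via Square-Root Slope. arXiv:2210.16808, 2022.

\bibitem{oymakhassibi} S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 16, 2016.

\bibitem{ojfeh} S.~Oymak, A.~Jalali, M.~Fazel, Y.~C. Eldar and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem{petridis} G.~Petridis. New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica}, 32, 2012.

\bibitem{richard} E.~Richard, G.~Obozinski and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. In \emph{NIPS}, 2014.

\bibitem{stucky} B.~Stucky and S.~van de Geer. Sharp oracle inequalities for square root regularization. \emph{J. Mach. Learn. Res.}, 18, 2017.

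\bibitem{su} W.~Su and E.~J. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 44, 2016.

\bibitem{sun} T.~Sun and C.-H. Zhang. Scaled sparse linear regression. \emph{Biometrika}, 99, 2012.

\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem{traonmilin} Y.~Traonmilin, R.~Gribonval and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. \emph{Inf. Inference}, 13, 2024.

\bibitem{verzelen} N.~Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.}, 6, 2012.

\bibitem{zwj14} Y.~Zhang, M.~J. Wainwright and M.~I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In \emph{COLT}, 2014.

\bibitem{zwj17} Y.~Zhang, M.~J. Wainwright and M.~I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 11, 2017.

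\end{thebibliography}

\end{document}
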